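# Exponentially Accurate Sampling of Stably Coupled Gaussian Process Surrogates: Application to Multi-Step Simulations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A surrogate-based multiphysics simulation solves a fixed-point problem between Gaussian process (GP) surrogates at each time step and reuses the same surrogates later. The standard exact sampler of the resulting trajectory conditions on every inner iterate. We give a sampler that conditions only once per time step, using one deterministic solve, one Gaussian gradient draw and one biased coin per output. Suppose that the maps are continuously differentiable, the mean coupling is stable, the slope uncertainty is small, and the outputs are independent, each evaluated at one input per iteration. Then the total variation error over $T$ steps is at most $8T\exp(-c/(L\tau)^2)$, where $L$ is a stability constant, $\tau$ is the largest posterior standard deviation of a slope, and $c$ is an absolute constant. In the worst case, every method based on pointwise predictions has error at least of order $\tau$. For Matérn surrogates of smoothness $\nu>1$, including coregionalized ones, our error is $O(T\exp(-c'h^{2-2\nu}))$ as the fill distance $h$ tends to zero. A rejection variant treats arbitrary correlations, with a nugget and dimension-dependent constants. Finally, for bounded, smooth, well-posed random systems on any coupling graph, we determine exactly how many joint predictions of each solver fix the law of the equilibrium.

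## 1. Introduction

A partitioned multiphysics simulation passes data between several solvers until their outputs agree, and repeats this at the next time step. When the solvers are replaced by GP surrogates, the trajectory becomes random, and uncertainty quantification has to compute its law. Abboud, de Lambert, Garnier and Leturcq [1], motivated by fuel assembly bow, describe three ways to sample it. Drawing entire functions is infeasible. Conditioning each call on all earlier calls is exact, but the covariance matrices grow with every inner iteration. Adding constant offsets drawn along the mean path is cheap. For this last method, [1] bounds the distance from the sample to the mean solution, but leaves open how close its law is to the posterior law.

We ask whether the posterior law can be sampled without any conditioning inside the fixed-point loop. The obstacle is a selection effect. The equilibrium is chosen by the surrogate itself, so the slopes of the surrogate at the equilibrium are biased, and later time steps inherit this bias. Section 2.5 shows that the effect is of first order and cannot be recovered from pointwise predictions.

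The main result, Theorem 3, is that for a stable coupling with small slope uncertainty, the bias can be removed up to an exponentially small error. For independent outputs it suffices to flip the signs of Gaussian gradients with explicit probabilities. This needs no weights and no rejection, and the constants do not depend on the dimension, the kernel or the design. Other correlation structures are treated by a latent representation or, with a nugget, by rejection. Theorem 4 concerns bounded, smooth, well-posed systems that need not be Gaussian. For a solver with $D$ outputs and at most $r$ disjoint feedback paths, the order of joint predictions that is needed is $\min(D,r+1)$, where $r$ is the largest number of such paths.

Earlier work on coupled surrogates includes moment matching for feed-forward chains [2], adaptive training and deterministic error bounds for feedback systems [3, 4], and approximate path sampling [5]. Replacing a GP by its mean plus its standard deviation times one normal variable was proposed by Dubreuil et al. [6] as a simplified model. It is the first step of our scheme. For a single solve with independent outputs, this step is explained by the multilinearity of the signed Kac–Rice formula; see Mathis and Stecconi [7]. Our contribution is to sample the equilibrium *jointly with the surrogate*, which is what reuse requires.

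Several ingredients are classical. The description of a Gaussian field at one of its zeros by a Jacobian-weighted law is the Slepian model [8, 9]. Flipping a sign instead of rejecting comes from skew-symmetric distributions [10]. Correcting the solution of a randomized equation by a Jacobian weight is used in randomize-then-optimize [11].

## 2. General Methodology

This section reduces the coupled problem to a normal form, describes the samplers, and bounds their error. It then examines what information an exact method needs.

### 2.1 The coupled surrogates as a random fixed-point problem

**State and surrogates.** Collect the outputs of all solvers in $y\in\mathbb R^d$ and their inputs in $x\in\mathcal X$, where $\mathcal X\subset\mathbb R^p$ is compact and convex with nonempty interior. The transfer operators form a map $\gamma:\mathbb R^d\to\mathcal X$ and the surrogates form a random map $f:\mathcal X\to\mathbb R^d$. An *equilibrium* is a solution of $y=f(\gamma(y))$. For the two-code loop of [1], $\gamma(y)=(\Gamma_1\Gamma_2y^{(2)},\Gamma_{12}y^{(1)})$. Write
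$$f=\mu+B\varepsilon ,$$
where $\mu$ is deterministic, $B$ is a $d\times q$ matrix, and $\varepsilon$ is a centered Gaussian random element of $C^1(\mathcal X,\mathbb R^q)$. The basic case is $B=I$, with $\mu$ the posterior mean.

**Assumption 1 (Stability of the mean coupling).** The maps $\mu$ and $\gamma$ are $C^1$, $\gamma$ is Lipschitz, and $F=\mathrm{id}-\mu\circ\gamma$ satisfies $|y-y'|\le K|F(y)-F(y')|$ for all $y,y'$.

The inequality says that the mean equilibrium is a Lipschitz function of constant offsets. It does not require a contraction, and it puts no restriction on the realizations of $f$.

**Normal form.** By Brouwer's theorem $F$ is onto, so it is a $C^1$ diffeomorphism. Set $\chi(v)=\gamma(F^{-1}(Bv))$. The equilibria are the points $y=F^{-1}(Bv)$ for which
$$v=\varepsilon(\chi(v)),\qquad v\in\mathbb R^q. \tag{1}$$
The map $\chi$ is $C^1$ and $L$-Lipschitz, with $L=K\|B\|\operatorname{Lip}\gamma$.

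**Definition 1 (Coupled trajectory).** For $t=1,\dots,T$, let $\chi_t:\mathbb R^q\to\mathcal X$ be $C^1$ and $L$-Lipschitz. It may depend in any measurable way on $V_1,\dots,V_{t-1}$. The trajectory is defined by
$$V_t=\varepsilon(\chi_t(V_t)),$$
with the same realization $\varepsilon$ at every step. Solutions exist by Brouwer's theorem. If there are several, one is chosen by an arbitrary fixed measurable rule, based on the current equation and the past states.

**Definition 2 (Slope uncertainty).** With Euclidean norms and $\operatorname{Lip}\varepsilon=\sup_x\|D\varepsilon(x)\|$, put
$$\eta=\mathbb E\operatorname{Lip}\varepsilon,\qquad \tau^2=\sup_{x\in\mathcal X,\ |\lambda|=|u|=1}\operatorname{Var}\big(\lambda^\top D\varepsilon(x)u\big).$$

We assume $L,\tau>0$. Total variation is normalized by $d_{TV}(P,Q)=\sup_A|P(A)-Q(A)|$. If a measure of mass $1-\delta$ lies below both $P$ and $Q$, then $d_{TV}(P,Q)\le\delta$.

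### 2.2 Monte Carlo sampling with one conditioning per time step

Each replication stores a Gaussian law for $\varepsilon$, with mean $b$. Initially this is the given law, so $b=0$. We describe step $t$ and write $\chi=\chi_t$. In both schemes, any measurably chosen solution of the first equation may be used.

**Scheme A (independent components).** Let $s_a(x)$ be the current standard deviation of $\varepsilon_a(x)$.

1. Draw $\xi\sim\mathcal N(0,I_q)$ and solve the deterministic system
$$\hat v_a=b_a(\chi(\hat v))+\xi_a\,s_a(\chi(\hat v)),\qquad a=1,\dots,q.$$
Put $\hat x=\chi(\hat v)$ and $P=\{a:s_a(\hat x)>0\}$.

2. For $a\in P$, draw independent vectors $G_a\sim\mathcal N\big(0,\operatorname{Cov}(\nabla\varepsilon_a(\hat x)\mid\varepsilon_a(\hat x))\big)$. For $\sigma\in[-1,1]^P$, let $J(\sigma)$ be the matrix with rows $\xi_a\nabla s_a(\hat x)+\sigma_aG_a$ for $a\in P$ and zero rows otherwise. Put
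$$\Delta(\sigma)=\det\big(I-(Db(\hat x)+J(\sigma))D\chi(\hat v)\big).$$

3. Draw signs $\sigma_a\in\{-1,1\}$, $a\in P$, in increasing order of $a$, with
$$\mathbb P(\sigma_a=1\mid\sigma_{<a})=\frac{\Delta(\sigma_{<a},1,0,\dots,0)}{2\,\Delta(\sigma_{<a},0,0,\dots,0)}. \tag{2}$$
Use a fair coin if this ratio is undefined or outside $[0,1]$.

4. Return $\hat V_t=\hat v$. For $a\in P$, condition the stored law on $\varepsilon_a(\hat x)=\hat v_a$ and $\nabla\varepsilon_a(\hat x)=\nabla b_a(\hat x)+J_a(\sigma)$.

The stored law remains Gaussian with independent components. A component with $p_a$ inputs gains at most $1+p_a$ observations per time step, whatever the number of inner iterations. The scheme does not need the values of $L$, $\eta$ or $\tau$.

**Scheme B (arbitrary correlations).** Suppose that the current covariance matrix of the field at $x$ is $S(x)^2$, with $S(x)$ symmetric positive definite.

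1. Draw $\xi\sim\mathcal N(0,I_q)$ and solve $\hat v=b(\chi(\hat v))+S(\chi(\hat v))\xi$. Let $\hat J$ be the Jacobian of $x\mapsto b(x)+S(x)\xi$ at $\hat x=\chi(\hat v)$.

2. Draw the Jacobian $J$ of the field at $\hat x$, conditionally on the value $\hat v$ at that point.

3. Accept with probability $\min(1,W/2)$, where
$$W=\frac{|\det(I-JD\chi(\hat v))|}{|\det(I-\hat JD\chi(\hat v))|}.$$
Set $W=2$ if the denominator vanishes. On rejection, return to step 1.

4. Return $\hat V_t=\hat v$, and condition the stored law on this value and this Jacobian.

For the analysis, $\hat\varepsilon$ denotes a draw from the final stored law. It is never computed.

### 2.3 Theoretical control of the sampling error

**Objective and strategy.** We first recall a form of the Kac–Rice formula and bound the slopes of conditioned fields. We then show that one step of either scheme reproduces the joint law of the equilibrium and the whole field. This joint statement can be iterated in time.

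We use three standard facts about bounded centered Gaussian processes [12].

- The supremum exceeds its mean by $r$ or more with probability at most $e^{-r^2/(2\tau_0^2)}$, where $\tau_0^2$ bounds the variances (Borell–TIS).
- A process with smaller increment variances has a smaller expected supremum (Sudakov–Fernique).
- The expected supremum is at most a constant times $\int_0^\infty\sqrt{\log N(r)}\,dr$, where $N(r)$ is the covering number for the $L^2$ distance (Dudley).

Let $\mathcal E$ be the open set of fields with $L\operatorname{Lip}\varepsilon<1$. For $P\subset\{1,\dots,q\}$, identify $\mathbb R^P$ with the vectors vanishing outside $P$, and define $R(v)=v-\varepsilon_P(\chi(v))$ on $\mathbb R^P$. If $\varepsilon\in\mathcal E$, then $R$ is a diffeomorphism with $0<\det DR\le2^q$. Denote its zero by $V^P$. Let $U_P$ be the open set where $R(v)$ has invertible covariance, and let $p(v)$ be the density of $R(v)$ at $0$. For $P=\emptyset$, determinants and densities equal $1$.

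**Lemma 1 (Kac–Rice formula; cf. [7, 9]).** For every Borel function $\Psi\ge0$ vanishing outside $U_P\times\mathcal E$,
$$\mathbb E\,\Psi(V^P,\varepsilon)=\int_{U_P}p(v)\,\mathbb E\big[\Psi(v,\varepsilon)\det DR(v)\mid R(v)=0\big]\,dv,$$
where the conditional law is given by Gaussian regression.

*Proof.* First let $\Psi$ be bounded and continuous, and zero for $v$ outside a compact subset of $U_P$. Let $j_n$ be a compactly supported approximate identity on $\mathbb R^P$. For $\varepsilon\in\mathcal E$,
$$\int\Psi(R^{-1}(r),\varepsilon)j_n(r)\,dr=\int\Psi(v,\varepsilon)j_n(R(v))\det DR(v)\,dv .$$
Take expectations and let $n\to\infty$. The left side tends to $\mathbb E\Psi(V^P,\varepsilon)$. On the right, condition on $R(v)=r$. The density of $R(v)$ and the conditional expectation are continuous in $r$, and they are uniformly bounded for the relevant $v$. Dominated convergence gives the formula.

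Such functions $\Psi$ increase to the indicator of any open subset of $U_P\times\mathcal E$. The two sides therefore define the same finite measure. ∎

A *residual* of $\varepsilon$ is $\varepsilon$ minus its conditional expectation given finitely many fixed Gaussian linear observations.

**Lemma 2 (Slope bounds).**

(i) A residual $\varepsilon^\circ$ has slope parameters at most $\eta$ and $\tau$. In particular, $\mathbb P(\operatorname{Lip}\varepsilon^\circ\ge\eta+r)\le e^{-r^2/(2\tau^2)}$ for $r>0$.

(ii) Suppose that the components of $\varepsilon$ are independent. Let $w_a(x,u)$ be the standard deviation of $\partial_u\varepsilon_a(x)$, and set
$$\Lambda(z)=\sup_{x,\,|u|=1}\Big(\sum_az_a^2w_a(x,u)^2\Big)^{1/2}.$$
Then $\mathbb P(\Lambda(\xi)\ge2\eta+r)\le e^{-r^2/(2\tau^2)}$ for $\xi\sim\mathcal N(0,I_q)$.

*Proof.* (i) The field $\varepsilon$ is the sum of $\varepsilon^\circ$ and an independent centered field. Apply Jensen's inequality, additivity of variances and Borell–TIS.

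(ii) For $\lambda\in[0,\infty)^q$ with $|\lambda|\le1$, consider the two processes $\sum_a\lambda_aw_a(x,u)\xi_a$ and $\sum_a\lambda_a\partial_u\varepsilon_a(x)$. The reverse triangle inequality gives
$$|\lambda_aw_a(x,u)-\lambda_a'w_a(x',u')|\le\|\lambda_a\partial_u\varepsilon_a(x)-\lambda_a'\partial_{u'}\varepsilon_a(x')\|_{L^2}.$$
By independence, the first process has smaller increment variances. Its supremum is $\Lambda(\xi^+)$, where $\xi^+$ is the componentwise positive part. The supremum of the second is at most $\operatorname{Lip}\varepsilon$. Hence $\mathbb E\Lambda(\xi^+)\le\eta$.

Since $\Lambda$ is a seminorm and $\xi$ is symmetric, $\mathbb E\Lambda(\xi)\le2\eta$. Finally $\Lambda(z)\le\tau|z|$, so Borell–TIS applies with variance bound $\tau^2$. ∎

The next result shows that the signs remove the selection effect.

**Theorem 1 (One step of Scheme A).** Suppose that $\varepsilon$ has independent components and $3L\eta<1$. Let $V$ be a measurably chosen solution of (1). One step of Scheme A, with $b=0$, satisfies
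$$d_{TV}\big((\hat v,\hat\varepsilon),(V,\varepsilon)\big)\le 2\exp\Big(-\frac{(1-3L\eta)^2}{8L^2\tau^2}\Big).$$

*Proof.* **A representation of the scheme.** After step 1, draw $\varepsilon^\circ$ from the law of the residual given $\varepsilon(\hat x)$, and take $G_a=\nabla\varepsilon_a^\circ(\hat x)$. For $a\in P$, let
$$k_a=\operatorname{Cov}(\varepsilon_a(\cdot),\varepsilon_a(\hat x))/s_a(\hat x).$$
Then $k_a(\hat x)=s_a(\hat x)$ and $\nabla k_a(\hat x)=\nabla s_a(\hat x)$. We may take
$$\hat\varepsilon_a=\xi_ak_a+\sigma_a\varepsilon_a^\circ\quad(a\in P),\qquad \hat\varepsilon_a=\varepsilon_a^\circ\quad(a\notin P). \tag{3}$$
Indeed, the signs depend on $\varepsilon^\circ$ only through $G$. The parts of the $\varepsilon_a^\circ$ that are independent of $G$ are mutually independent and symmetric, so the signs do not change their law.

Put $r=(L^{-1}-3\eta)/2$ and
$$\mathcal G=\{\Lambda(\xi)<2\eta+r,\ \operatorname{Lip}\varepsilon^\circ<\eta+r\}.$$
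By Lemma 2, with part (i) applied conditionally on $\hat x$, the probability of $\mathcal G^c$ is at most the asserted bound. It remains to show that the law of $(\hat v,\hat\varepsilon)$, restricted to $\mathcal G$, lies below the law of $(V,\varepsilon)$.

**The law of the signs.** By Cauchy–Schwarz, $|\partial_uk_a(x)|\le w_a(x,u)$. The field $(\xi_ak_a)_{a\in P}$ therefore has Lipschitz constant at most $\Lambda(\xi_P)\le\Lambda(\xi)$. Multiplying the components of $\varepsilon^\circ$ by numbers in $[-1,1]$ does not increase its Lipschitz constant.

Suppose that $\Lambda(\xi_P)<2\eta+r$ and $\operatorname{Lip}\varepsilon^\circ<\eta+r$. Since $3\eta+2r=1/L$, we get $\hat\varepsilon\in\mathcal E$, and $\|J(\sigma)D\chi\|<1$ on the whole cube $[-1,1]^P$. Thus $\Delta>0$ on the cube. Moreover, $\Delta$ is affine in each $\sigma_a$, because $\sigma_a$ enters only one row. The ratios (2) are therefore probabilities, and their product telescopes:
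$$\mathbb P(\sigma\mid\xi,\varepsilon^\circ)=2^{-|P|}\,\Delta(\sigma)/\Delta(0). \tag{4}$$

**Comparison with the true law.** Fix $P$, and let $O_P\subset U_P$ be the set of $v\in\mathbb R^P$ such that $s_a(\chi(v))>0$ exactly for $a\in P$. These sets are disjoint, and $\hat v$ belongs to one of them.

By continuity and separability, $\varepsilon_a$ almost surely vanishes on the entire zero set of $s_a$. Hence, if $\varepsilon\in\mathcal E$ and $V^P\in O_P$, then $V^P$ solves (1) and equals $V$.

For $v\in U_P$, put $z_a(v)=v_a/s_a(\chi(v))$, $a\in P$. Define $\Delta$ and (3) with $\hat v=v$ and $\xi_P=z(v)$. If $\varphi$ is the standard normal density on $\mathbb R^P$, differentiation of $z$ gives
$$p(v)\,\Delta(0)=\varphi(z(v))\det Dz(v). \tag{5}$$
By independence and symmetry, the conditional law of $\varepsilon$ given $R(v)=0$ is the law of (3) with independent *uniform* signs. For that field, $\det DR(v)=\Delta(\sigma)$.

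Let $\Psi\ge0$ be Borel. Let $\Theta(v)$ be the expectation of $\Psi(v,\hat\varepsilon)\mathbf 1\{\operatorname{Lip}\varepsilon^\circ<\eta+r\}$ when steps 2–4 are run from $\hat v=v$. Let $O_P'$ be the part of $O_P$ where $\Lambda(z(v))<2\eta+r$. Lemma 1 and (4) give
$$\mathbb E[\Psi(V,\varepsilon);V\in O_P]\ \ge\ \int_{O_P'}p(v)\Delta(0)\,\Theta(v)\,dv .$$
By (5) and the area formula, the right side equals
$$\mathbb E\sum_{v\in O_P':\ z(v)=\xi_P}\Theta(v)\ \ge\ \mathbb E[\Psi(\hat v,\hat\varepsilon);\ \mathcal G,\ \hat v\in O_P].$$
Summing over $P$ completes the proof. ∎

**Remark (Interpretation of Theorem 1).** The Jacobian weight in Lemma 1 can vary exponentially with the number of outputs, so importance sampling need not be efficient. The signs produce this weight exactly and leave the Lipschitz constant of the residual unchanged. This is why the dimension does not appear.

For correlated outputs the individual signs are no longer symmetries, and we use rejection.

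**Theorem 2 (One step of Scheme B).** Let $\varepsilon$ have arbitrary correlations. Suppose that the eigenvalues of $S(x)$ lie in $[s_-,\kappa s_-]$ for all $x$, with $s_->0$, and that $24qL\eta\le1$. Put
$$\delta_0=(\sqrt2\,\kappa)^q\exp\Big(-\frac1{1152\,q^3L^2\tau^2}\Big),$$
and suppose that $\delta_0<1/3$. Then each trial of Scheme B, with $b=0$, is accepted with probability at least $(1-3\delta_0)/2$, and
$$d_{TV}\big((\hat v,\hat\varepsilon),(V,\varepsilon)\big)\le7\delta_0 .$$

*Proof.* Let $Z=S(x)^{-1}\varepsilon(x)$ and $M=\operatorname{Cov}(\partial_u\varepsilon(x),Z)$, where $|u|=1$. Then $\|M\|\le\tau$ and $\partial_u(S^2)=MS+SM^\top$. In an eigenbasis of $S(x)$, with eigenvalues $s_i$,
$$(\partial_uS)_{ij}=\frac{M_{ij}s_j+M_{ji}s_i}{s_i+s_j}.$$
Summing the squares gives $\|\partial_uS\|\le\sqrt{2q}\,\tau$, a form of the Araki–Yamagami inequality [13].

Put $\ell=1/(3q)$, $\rho=\ell/(\sqrt{2q}\,L\tau)$ and $z(v)=S(\chi(v))^{-1}v$. For $|\xi|<\rho$, the equation in step 1 is an $\ell$-contraction. Hence, on $\{|z(v)|<\rho\}$, the proposed point has density
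$$\varphi(z(v))\det Dz(v)=p(v)\det(I-\hat JD\chi).$$

Regard a trial as a pair consisting of this point and a field conditioned on its value there. Call its law $Q$, and let $\Pi$ be the law of $(V,\varepsilon)$. Let $\mathcal G$ be the set of pairs $(v,\varepsilon)$ with $|z(v)|<\rho$ and $L\operatorname{Lip}\varepsilon<\ell$. On $\mathcal G$,
$$W\le\Big(\frac{1+\ell}{1-\ell}\Big)^q\le2,\qquad d\Pi=W\,dQ,$$
where the equality is Lemma 1.

Under $Q$, the conditional mean of the field has Lipschitz constant at most $\tau|\xi|$. For $|\xi|<\rho$ this is less than $3\ell/(4L)$. Since $L\eta\le\ell/8$, Markov's inequality for $e^{|\xi|^2/4}$ and Lemma 2(i) give
$$Q(\mathcal G^c)\le2^{q/2}e^{-\rho^2/4}+e^{-\ell^2/(128L^2\tau^2)}\le2\delta_0 .$$
If $|z(v)|\ge\rho$, then
$$p(v)\le e^{-\rho^2/4}(2\pi s_-^2)^{-q/2}e^{-|v|^2/(4\kappa^2s_-^2)}.$$
Lemma 1 therefore gives
$$\Pi(\mathcal G^c)\le\mathbb P(L\operatorname{Lip}\varepsilon\ge\ell)+(1+\ell)^q(\sqrt2\kappa)^qe^{-\rho^2/4}\le3\delta_0 .$$

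The measure $\min(W,2)\,Q$ agrees with $\Pi$ on $\mathcal G$, and its mass lies in $[1-3\delta_0,1+4\delta_0]$. This mass is twice the acceptance probability, and the normalized measure is the output law. The measure $\Pi|_{\mathcal G}/(1+4\delta_0)$ lies below both the output law and $\Pi$, and has mass at least $1-7\delta_0$. ∎

Both theorems control the field as well as the equilibrium. They can therefore be chained, which gives the main result.

**Theorem 3 (Sampling of coupled trajectories).** Consider the trajectory of Definition 1.

(a) If $\varepsilon$ has independent components and $6L\eta<1$, Scheme A satisfies
$$d_{TV}\big((\hat V_1,\dots,\hat V_T,\hat\varepsilon),(V_1,\dots,V_T,\varepsilon)\big)\le8T\exp\Big(-\frac{(1-6L\eta)^2}{32L^2\tau^2}\Big).$$

(b) Let $\varepsilon$ have arbitrary correlations, with $48qL\eta\le1$. Suppose that step $t$, in both the model and the scheme, uses the field $\varepsilon+\sqrt\alpha\,\zeta_t$. Here $\alpha>0$ is a nugget and the $\zeta_t$ are independent standard normal vectors, constant in $x$. Put $\kappa^2=1+\alpha^{-1}\sup_x\|\operatorname{Cov}\varepsilon(x)\|$. For Scheme B, the same distance is at most
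$$28\,T(\sqrt2\,\kappa)^q\exp\Big(-\frac1{4608\,q^3L^2\tau^2}\Big).$$

*Proof.* Let $\delta$ be the bound of Theorem 1 in case (a), and that of Theorem 2 in case (b), with $L$ replaced by $2L$. We must prove the bound $4T\delta$, so we may assume $\delta<1/4$.

**One step with a nonzero mean.** Fix the history of the scheme before step $t$, and suppose that $L\operatorname{Lip}b\le1/2$. The map $v\mapsto v'=v-b(\chi_t(v))$ is a diffeomorphism with a $2$-Lipschitz inverse. In the variable $v'$, the equation has the form (1), with a centered field and a $2L$-Lipschitz map $\chi'$. For any matrix $J$,
$$I-(Db+J)D\chi_t=(I-JD\chi')(I-Db\,D\chi_t).$$
The last factor cancels from all determinant ratios. The step is therefore the centered scheme applied to $\chi'$.

Given the history, the centered stored law is that of a residual for fixed observation points. By Lemma 2(i), its slope parameters are at most $\eta$ and $\tau$. The joint law of the new state and the field is thus reproduced within $\delta$.

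In case (b), the fresh nugget gives the eigenvalue bounds required by Theorem 2, which is applied to $\varepsilon+\sqrt\alpha\zeta_t$. The conditional law of $\varepsilon$ given this sum is the same in the model and in the scheme. The bound therefore passes to $\varepsilon$.

**Replacing the steps one at a time.** Let $b_t$ be the stored mean after step $t$. Let $\vartheta$ be the first $t$ with $L\operatorname{Lip}b_t>1/2$, or $T$ if there is none. Define a law $Q_t$ on trajectories and fields as follows: run the scheme for $\min(t,\vartheta)$ steps, draw a field from the stored law, and complete the trajectory exactly with this field.

The law $Q_0$ is the true one. The previous argument gives $d_{TV}(Q_{t-1},Q_t)\le\delta$, so $d_{TV}(Q_0,Q_T)\le T\delta$. The output of the full scheme can be coupled with $Q_T$ so that they agree unless $\vartheta<T$.

**The probability of stopping.** For any field $\varepsilon'$,
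$$\operatorname{Lip}(b+\varepsilon')+\operatorname{Lip}(b-\varepsilon')\ge2\operatorname{Lip}b .$$
By symmetry, given $\vartheta<T$, the field drawn in $Q_T$ has Lipschitz constant greater than $1/(2L)$ with probability at least $1/2$. Under $Q_0$, this event has probability at most
$$\exp\Big(-\frac{(1-2L\eta)^2}{8L^2\tau^2}\Big)\le\frac\delta2 .$$
Hence $\mathbb P(\vartheta<T)\le\delta+2T\delta$. The total error is at most $(3T+1)\delta\le4T\delta$. ∎

**Remark (Interpretation of Theorem 3).** The bound applies to every event defined by the trajectory, such as the exceedance of a safety limit at some time. Stability is required within each step only. The dependence on earlier steps may be unstable or discontinuous. If $12L\eta\le1$, the bound in (a) is at most $8T\exp(-1/(128L^2\tau^2))$.

### 2.4 Information needed to determine the coupled law

Both schemes use a Jacobian, which is a limit of joint predictions at several inputs. We now determine how many inputs are needed for general surrogates.

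**Definition 3 (Coupling graph).** Partition $\{1,\dots,d\}$ into the output sets $O_1,\dots,O_C$ of the solvers, and put $D_c=|O_c|$. Solver $c$ reads the variables in a set $I_c$. Draw an edge $j\to i$ whenever $j\in I_c$ and $i\in O_c$. The *feedback rank* $r_c$ is the largest number of vertex-disjoint directed paths from $O_c$ to $I_c$. Paths of length zero are allowed.

A random system $g=(g^{(c)})_c:\mathbb R^d\to\mathbb R^d$ on this graph is *regular* if:

- the blocks $g^{(c)}$ are independent, and $g^{(c)}$ depends only on the variables in $I_c$;
- $g$ is $C^1$, and $g$ and $Dg$ are bounded by a deterministic constant;
- $\mathrm{id}-g$ is almost surely a diffeomorphism.

Let $Y$ be its equilibrium. The *$n$-point laws* of solver $c$ are the laws of $(g^{(c)}(y^1),\dots,g^{(c)}(y^n))$ for all deterministic $y^1,\dots,y^n$.

**Theorem 4 (Exact order of joint predictions).** Fix a coupling graph and integers $n_c\ge1$. The $n_c$-point laws of the solvers determine the law of $Y$, among regular systems, if and only if
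$$n_c\ge\min(D_c,\ r_c+1)\quad\text{for every }c .$$
If this fails, they do not even determine $\mathbb EY$ among systems that are $\tfrac12$-contractions in a fixed norm.

*Proof.* **Sufficiency.** Let $R=\mathrm{id}-g$. It is a diffeomorphism and a bounded perturbation of the identity, so it has degree one and $\det DR>0$. Let $j$ be a smooth compactly supported probability density on $\mathbb R$, with distribution function $H$. If $\zeta$ is independent of $g$ and has independent coordinates with density $j$, then $R^{-1}(\zeta)$ has density
$$p_j(y)=\mathbb E\Big[\det DR(y)\prod_ij(R_i(y))\Big]. \tag{6}$$
As $j$ concentrates at $0$, this law converges to that of $Y$.

Expression (6) makes sense without the diffeomorphism condition. We may therefore replace the blocks one at a time. It suffices to show that (6) depends on block $c$ only through its $D_c$-point laws, and also only through its $(r_c+1)$-point laws.

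For the first claim, write the quantity inside the expectation as
$$\sum_\pi\operatorname{sgn}(\pi)\prod_i\partial_{\pi(i)}(H\circ R_i)(y).$$
The expectation of each term factors over the blocks. The factor of block $c$ is obtained from
$$\mathbb E\prod_{i\in O_c}H(R_i(y^i))$$
by differentiating once in each point $y^i$ and then setting all these points equal to $y$. This involves only $D_c$ points.

For the second claim, expand
$$\det(I-Dg)=\sum_{A\subset\{1,\dots,d\}}(-1)^{|A|}\sum_{\pi\in\mathrm{Sym}(A)}\operatorname{sgn}(\pi)\prod_{i\in A}\partial_{\pi(i)}g_i .$$
A term vanishes unless $\pi(i)\to i$ is an edge for every $i\in A$. These edges then form disjoint cycles. Removing those that enter $O_c$ leaves $|A\cap O_c|$ disjoint paths from $O_c$ to $I_c$, so $|A\cap O_c|\le r_c$.

The factor of block $c$ in the corresponding term of (6) thus involves its value at $y$ and at most $r_c$ first derivatives. By dominated convergence, it is a limit of expectations involving at most $r_c+1$ points.

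**Necessity.** Suppose that $n=n_c$ satisfies $n\le r_c$ and $n<D_c$. Choose $n$ disjoint paths from outputs $o_1,\dots,o_n\in O_c$ to inputs $\iota_1,\dots,\iota_n\in I_c$. After shortening, each meets $O_c$ only at its first vertex. Choose another output $o_0\in O_c$.

Let $\psi:\mathbb R\to[-2,2]$ be smooth, $1$-Lipschitz and equal to the identity on $[-1,1]$. Each noninitial vertex of a path applies $\psi$ to its predecessor. For a matrix $M=(M_{ik})_{0\le i,k\le n}$, set
$$g_{o_i}(y)=M_{i0}+\sum_{k=1}^nM_{ik}\psi(y_{\iota_k}),\qquad i=0,\dots,n.$$
Set all remaining components to zero.

Give weight $2^{-l}$ to a vertex at distance $l$ along its path, and weight $1$ to the other vertices. For $M$ in a small cube about $0$, the map $g$ is a $\tfrac12$-contraction in the weighted maximum norm. Its equilibrium satisfies
$$Y_{o_0}=\Phi(M):=M_{00}+\sum_{l\ge1}\ \sum_{1\le i_1,\dots,i_l\le n}M_{0i_1}M_{i_1i_2}\cdots M_{i_l0}.$$

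Let $\Omega=\det(\partial/\partial M_{ik})$ be Cayley's operator. A monomial $\prod_iM_{i\pi(i)}$, with $\pi$ a permutation of $\{0,\dots,n\}$, occurs in $\Phi$ exactly when $\pi$ is a single cycle. It then has coefficient one. Hence
$$\Omega\Phi(0)=(-1)^nn!\ne0 .$$

Take a smooth nonzero function $\beta\ge0$, supported inside the cube in a ball on which $\Omega\Phi\neq0$. Give $M$ one of the two densities $p_\pm=p_0\pm a\,\Omega\beta$, where $p_0$ is uniform on the cube and $a>0$ is small. Integration by parts shows that the two values of $\mathbb EY_{o_0}$ differ by
$$2a(-1)^{n+1}\int\beta\,\Omega\Phi\ne0 .$$

On the other hand, the values of the solver at $n$ inputs are $Mx^1,\dots,Mx^n$, for deterministic vectors $x^l\in\mathbb R^{n+1}$. Their joint characteristic function is the Fourier transform of $p_\pm$ at a matrix $\Xi=\sum_{l\le n}\lambda^l(x^l)^\top$, which is singular. The Fourier transform of $\Omega\beta$ is a constant multiple of $\det(\Xi)\hat\beta(\Xi)$, so it vanishes there. The two systems therefore have the same $n$-point laws. ∎

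**Remark (Interpretation of Theorem 4).** The scalar case $D_c=1$ is closely related to the wedge formula of [7] and the quantile-derivative identity of [14]. The content of the theorem is the vector case. Pointwise predictions are insufficient as soon as a solver with two outputs lies on a loop. The required order is nevertheless finite and does not depend on the number of iterations.

### 2.5 Analytical validation on two benchmark examples

**Pointwise predictions give a first-order error.** Take $q=1$, $\mathcal X=[-2,4]$, and the stationary GP with covariance $a^2\cos(\omega(x-x'))$, where $\omega\in\{1,3\}$. With $\psi$ as above, consider the two steps
$$V_1=\varepsilon(\psi(V_1)),\qquad V_2=\varepsilon(\psi(V_1)+\pi/2).$$
Here $L=1$, $\tau=a\omega$ and $\eta\le a\omega\sqrt{\pi/2}$.

For every prescribed trajectory, the two values of the surrogate have joint law $\mathcal N(0,a^2I_2)$, for both choices of $\omega$. Call a method *pointwise* if it uses the surrogate only through these laws. Such a method has the same output law in both cases. Examples are the constant-offset scheme at convergence, and step 1 of Scheme A followed by conditioning on values alone.

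Write $\varepsilon(x)=aA\cos(\omega x-\phi)$, with $A$ a standard Rayleigh variable and $\phi$ an independent uniform angle. The event $a\omega A<1$ fails with probability $e^{-1/(2a^2\omega^2)}$. On this event, $\theta=\omega V_1-\phi$ satisfies $\phi=a\omega A\cos\theta-\theta$. Given $A$, the angle $\theta$ therefore has density $(1+a\omega A\sin\theta)/(2\pi)$.

Now $V_2=-aA\sin\theta$ if $\omega=1$, and $V_2=aA\sin\theta$ if $\omega=3$. Since $\mathbb EA=\sqrt{\pi/2}$, up to exponentially small terms as $a\to0$,
$$\mathbb P(V_2>0)=\frac12-\frac a{\sqrt{2\pi}}\quad(\omega=1),\qquad \mathbb P(V_2>0)=\frac12+\frac{3a}{\sqrt{2\pi}}\quad(\omega=3).$$
Every pointwise method thus has total variation error at least $2a/\sqrt{2\pi}-o(a)$ in one of the two cases.

Scheme A draws $G\sim\mathcal N(0,a^2\omega^2)$ and, when $|G|\le1$, chooses the sign $\sigma$ with probability $(1-\sigma G)/2$. It returns $\hat V_2=\sigma G$ if $\omega=1$, and $\hat V_2=-\sigma G/3$ if $\omega=3$. Up to exponentially small terms, $\mathbb P(\sigma G>0)=\frac12-a\omega/\sqrt{2\pi}$. Both probabilities are recovered.

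**The order of the exponent is optimal.** Let $\varepsilon(x)=\tau\xi x$ on $[-1,1]$, with $\xi$ standard normal, and let $\chi=\tanh$, so that $L=1$. Equation (1) always has the solution $0$, and it has a positive solution when $\tau\xi>1$. The rules "choose $0$" and "choose the largest solution" give laws at total variation distance
$$\mathbb P(\xi>1/\tau)=\exp\big(-(1+o(1))/(2\tau^2)\big).$$
No sampler is closer than half this distance to both. A bound valid for every selection rule, such as Theorem 3(a), therefore cannot have an exponent of larger order than $(L\tau)^{-2}$.

## 3. Application: multi-step simulations with Matérn surrogates

### 3.1 Coupled model and latent representation

In [1], an irradiation cycle is a sequence of equilibria $y_t=f(\gamma_t(y_t))$, where $\gamma_t$ depends on the earlier states. The theory there allows each solver a linear model of coregionalization (LMC). Stacking the solvers gives the prior $f=\mu_0+Bw$, where $w$ has independent scalar components. Conditioning on the training data generally makes these components dependent. Independence is restored by one preliminary draw.

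Let $w(X)$ collect the values of each latent component on the design of its solver, and put
$$\varepsilon=w-\mathbb E[w\mid w(X)].$$
This field has independent components. It is independent of $w(X)$, and hence of the data. With $\bar\mu$ the posterior mean, the posterior surrogate is
$$f=\bar\mu+\beta+B\varepsilon,\qquad \beta=B\big(\mathbb E[w\mid w(X)]-\mathbb E[w\mid\text{data}]\big). \tag{7}$$
The field $\beta$ is centered, Gaussian, finite-dimensional and independent of $\varepsilon$. Each replication first draws $\beta$ and then runs Scheme A with $\mu=\bar\mu+\beta$. For independent outputs with noise-free data, $\beta=0$.

### 3.2 Sampling accuracy in terms of the design

**Corollary 1.** Fix an LMC prior with a $C^1$ mean and latent Matérn kernels of smoothness at least $\nu>1$. Suppose that all outputs of each solver are observed without noise on a design with fill distance at most $h$ in a fixed neighbourhood of its compact convex input domain. Suppose that $\bar\mu$ and the maps $\gamma_t$ satisfy Assumption 1, with $K$ and $\operatorname{Lip}\gamma_t$ bounded independently of $h$, $t$ and the past states.

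Then, for sufficiently small $h$, the procedure above satisfies
$$d_{TV}\big((\hat y_t)_{t\le T},(y_t)_{t\le T}\big)\le C\,T\exp(-c\,h^{2-2\nu}),$$
where $C,c>0$ do not depend on $h$ or $T$.

If a surrogate is evaluated at several inputs in the same iteration, the same rate holds for Scheme B and the model with nugget $\alpha=h^k$, for any fixed $k>0$.

*Proof.* Let $e$ be a nonzero scalar component of $\varepsilon$ or of $f-\bar\mu$, with $n$ input variables. It is a residual of a stationary process $e_0$ whose spectral density is comparable to $(1+|\omega|^2)^{-\nu'-n/2}$, for some $\nu'\ge\nu$. The conditioning includes the values of $e_0$ on the design.

For such a spectral density, the kriging standard deviation at $x$ is at most $Ch^{\nu'}$ whenever $h$ is small and every point of a fixed-radius ball about $x$ is within $h$ of the design ([15]; see also [16, Theorem 5.4]). Further conditioning decreases variances. Hence $\|e(x)\|_{L^2}\le Ch^\nu$ on a neighbourhood of the input domain.

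Choose an integer $m>\nu$ and coefficients $c_0,\dots,c_m$ such that $\sum_lc_l\pi(l)=\pi'(0)$ for all polynomials $\pi$ of degree at most $m$. Then
$$\Big|i\theta-\sum_lc_l\exp(il\theta)\Big|\le C\min(|\theta|^{m+1},|\theta|).$$
For $|u|=1$, the spectral representation gives
$$\operatorname{Var}\Big(\partial_ue_0(x)-\frac1h\sum_lc_le_0(x+lhu)\Big)\le\frac C{h^2}\int\min(|h\omega|^{2m+2},|h\omega|^2)\,|\omega|^{-2\nu-n}d\omega=C'h^{2\nu-2}.$$
The same bound holds for the residual $e$. Together with the bound on the values of $e$, it gives $\|\partial_ue(x)\|_{L^2}\le Ch^{\nu-1}$.

The gradient of $e_0$ is Hölder continuous in $L^2$, with any exponent below $\min(1,\nu-1)$. The gradient of $e$ satisfies the same bound, with a constant independent of $h$. The paths are therefore $C^1$, and Dudley's bound gives
$$\mathbb E\operatorname{Lip}e\le Ch^{\nu-1}\sqrt{\log(1/h)}.$$
Summing over components, both $\varepsilon$ and $f-\bar\mu$ have $\tau=O(h^{\nu-1})$ and $\eta\to0$. By (7) and the argument of Lemma 2(i), so does $\beta$.

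By Borell–TIS, outside an event of probability at most $\exp(-ch^{2-2\nu})$, we have $K\operatorname{Lip}\gamma_t\operatorname{Lip}\beta\le1/2$ for all steps and histories. The mean $\bar\mu+\beta$ then satisfies Assumption 1 with constant $2K$. Apply Theorem 3(a) conditionally on $\beta$. The states $y_t$ are measurable functions of $\beta$ and the $V_t$, which proves the first claim.

For repeated evaluations, list each call as a separate output, and take $B=I$ and $\varepsilon=f-\bar\mu$. The componentwise slope bounds are unchanged, and $\log\kappa=O(\log(1/h))$. Theorem 3(b) gives the second claim. ∎

**Remark (Use in uncertainty quantification).** Uncertain physical parameters can be drawn at the start of each replication. If the assumptions hold uniformly in these parameters, the bound applies to their joint law with the trajectory. The second part of the corollary allows several fuel assemblies to share one mechanical surrogate. We report no reactor computation, and smoothness and stability would have to be checked for a particular contact model.

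## 4. Conclusion

For continuously differentiable GP surrogates with a stable mean coupling and small slope uncertainty, the posterior trajectory can be sampled with one conditioning per time step and exponentially small total variation error. For independent outputs, the correction consists of sign flips, its constants are absolute, and the order of its exponent is optimal. Pointwise methods can make a first-order error in the same setting. For regular systems that need not be Gaussian, the order of joint predictions required from solver $c$ is exactly $\min(D_c,r_c+1)$.

Our result for arbitrary correlations needs a nugget and has dimension-dependent constants. Whether both restrictions can be removed remains open.
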